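# A SHORT PROOF OF SCHLESINGER'S THEOREM ON THE GLOBAL MAXIMUM OF LIKELIHOOD IN A MODEL OF CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observable features are independent given a hidden state with two values. A theorem of Schlesinger says that every solution of the likelihood equations for this model is either degenerate or a global maximum. We prove it from three elementary identities: two sums of squares and one orthogonality relation. The proof covers zero probabilities and allows the fitted model to have any finite number of states. The original statement describes the degenerate solutions too narrowly, as two examples show. We prove the theorem with the smallest correction that makes it true.

## 1. The model and its likelihood equations

Let $X$, $Y$ and $K$ be finite sets. The features $x\in X$ and $y\in Y$ are observed, and the state $k\in K$ is hidden. A *model* $A$ consists of probability distributions $p(k)$, $p(x/k)$ and $p(y/k)$. It gives the features the distribution

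$$p(x,y)=\sum_k p(k)\,p(x/k)\,p(y/k), \tag{1}$$

with marginals $p(x)$ and $p(y)$. Functions on $X\times Y$ are regarded as tables with rows $x$ and columns $y$. For $K=\{1,2\}$, expanding the products gives the familiar formula

$$p(x,y)-p(x)p(y)=p(k=1)\,p(k=2)\,\bigl[p(x/1)-p(x/2)\bigr]\bigl[p(y/1)-p(y/2)\bigr]. \tag{2}$$

Throughout, the distribution $p^*(x,y)$ of the observations is assumed to come from some model with two states. By (2), there are then functions $f$ and $g$ such that

$$p^*(x,y)-p^*(x)p^*(y)=f(x)\,g(y). \tag{3}$$

The problem is to maximize the logarithmic likelihood

$$F(A)=\sum_{x,y}p^*(x,y)\log p(x,y),$$

in which terms with $p^*(x,y)=0$ are omitted. Put $r(x,y)=p^*(x,y)/p(x,y)$. A model is called a *solution* if it satisfies the likelihood equations

$$\sum_x r(x,y)\,p(x/k)=1\quad\text{for all } y,k, \tag{4}$$

$$\sum_y r(x,y)\,p(y/k)=1\quad\text{for all } x,k. \tag{5}$$

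These are conditions (22) and (23) of [1]. We also allow $p(x,y)=0$, provided that $p^*(x,y)=0$, and then put $r(x,y)=0$. Thus $r\ge 0$ and $p^*(x,y)=r(x,y)\,p(x,y)$ at every pair.

One step of the self-learning (EM) algorithm of [1] multiplies $p(k)p(y/k)$ by the left side of (4), and $p(k)p(x/k)$ by the left side of (5). Hence a model with positive parameters is a stable point of the algorithm exactly when it is a solution.

The aim of this article is a short proof of the main result of Schlesinger [1, Theorem 3], that a solution which is not degenerate maximizes $F$ globally. The paper [1] states this result without printing a proof. As I recall it, the question is treated at greater length in the discussion after Lecture 6 of [2]. I have not been able to consult that text, so I make no line-by-line comparison with it.

The first step of our proof is standard. The likelihood equations appear as orthogonality relations in [3, Theorem 3.5], and the equality of fitted and observed marginals is found in [4]. Agreement of signs between the fitted and the true model also plays a part in [5], where the algorithm is studied for binary features when one weight is near zero. An analogous theorem for Gaussian latent trees is proved in [6]. The contribution of this article is the three identities (11) and the deduction of the theorem from them. No result of the cited works is assumed.

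## 2. Degenerate solutions

According to Theorem 3 of [1], a solution with two states either maximizes $F$ or satisfies

$$p(x/k)=p(x)\quad\text{and}\quad p(y/k)=p(y) \tag{6}$$

for all $x,y,k$. Read literally, this is false. To check the examples, recall Gibbs' inequality. For any model $A'$, the bound $\log t\le t-1$ gives

$$F(A')-\sum_{x,y}p^*(x,y)\log p^*(x,y)\ \le \sum_{p^*(x,y)>0}\bigl(p'(x,y)-p^*(x,y)\bigr)\ \le\ 0, \tag{7}$$

and the left side vanishes only if $p'(x,y)\equiv p^*(x,y)$. So the global maxima are precisely the models that reproduce $p^*(x,y)$.

**Example 1.** Let

$$p^*=\frac1{12}\begin{pmatrix}3&1&2\\ 1&3&2\end{pmatrix}.$$

This table comes from a two-state model in which $k=x$. Take $p(k)=\frac12$, $p(x/k)=\frac12$ and

$$p(y/1)=\left(\tfrac14,\tfrac14,\tfrac12\right),\qquad p(y/2)=\left(\tfrac5{12},\tfrac5{12},\tfrac16\right).$$

Then $p(x,y)\equiv\frac16$ and $r=6p^*$, so (4) and (5) hold. This solution is not a global maximum, and yet the second equality in (6) fails. Thus "and" must be replaced by "or".

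**Example 2.** Let

$$p^*=\frac14\begin{pmatrix}0&0&1\\ 0&0&1\\ 1&1&0\end{pmatrix}.$$

This is a mixture of two product distributions, one on the last column and one on the last row. Take $p(k)=\frac12$. Give each feature the distribution $\left(\frac38,\frac18,\frac12\right)$ in the first state and $\left(\frac18,\frac38,\frac12\right)$ in the second. Then $r=8p^*$, so (4) and (5) hold. Both features depend on the state, but the solution is not a global maximum, since $p(x,y)>0$ everywhere. Thus pairs that never occur must be left out of the condition.

The examples lead to the following definition. A model is *degenerate* if

$$p(x,y)=p(x)\,p(y)\quad\text{whenever } p^*(x,y)>0. \tag{8}$$

For two states of nonzero weight, formula (2) shows that (8) is exactly (6) with these two corrections: at every pair that occurs, at least one of the equalities in (6) holds for both $k$. If $p^*$ has no zeros, this says that one of the features does not depend on the state. A two-state model with a zero weight, which [1] lists as a separate exception, also satisfies (8).

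## 3. The global maximum theorem and its proof

**Theorem.** *Let $p^*(x,y)$ come from a model with two states. Let $A$ be a model, with any finite number of states, that satisfies (4) and (5). Then either $A$ is degenerate, or $p(x,y)\equiv p^*(x,y)$ and $F(A)\ge F(A')$ for every model $A'$.*

**Proof.** *Orthogonality.* Multiplying (4) by $p(k)p(y/k)$ and summing over $k$ gives $p^*(y)=p(y)$. In the same way (5) gives $p^*(x)=p(x)$. These marginals are positive, because by (4) and (5) no column or row of $r$ vanishes. Put

$$e(x,y)=r(x,y)-1,\qquad d(x,y)=p(x,y)-p(x)p(y).$$

By (4), each column of $e$ is orthogonal to all the functions $x\mapsto p(x/k)$. By (1), each column of $d$ is a linear combination of these functions. The same reasoning applies to rows, using (5). Hence, for all values of the free variables,

$$\sum_x e(x,y)\,d(x,y')=0,\qquad \sum_y e(x,y)\,d(x',y)=0. \tag{9}$$

*Three identities.* By (3), $f(x)g(y)=r(x,y)p(x,y)-p(x)p(y)$. We write this in two ways:

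$$f(x)g(y)=e(x,y)\,p(x,y)+d(x,y), \tag{10a}$$

$$f(x)g(y)=e(x,y)\,p(x)p(y)+r(x,y)\,d(x,y). \tag{10b}$$

Define

$$u(y)=\sum_x f(x)\,e(x,y),\qquad v(y)=\sum_x f(x)\,\frac{d(x,y)}{p(x)}.$$

Then

$$g(y)u(y)=\sum_x p(x,y)\,e(x,y)^2, \tag{11a}$$

$$g(y)v(y)=\sum_x \frac{r(x,y)}{p(x)}\,d(x,y)^2, \tag{11b}$$

$$\sum_y u(y)\,v(y)=0. \tag{11c}$$

To get (11a) and (11b), multiply (10a) by $e(x,y)$ and (10b) by $d(x,y)/p(x)$, and sum over $x$. The mixed terms vanish by (9). Identity (11c) also follows from (9), since $u$ is a linear combination of rows of $e$ and $v$ is a linear combination of rows of $d$.

*Signs.* Call $y$ *exact* if $p(x,y)=p^*(x,y)$ for all $x$, that is, if $e(x,y)p(x,y)=0$ for all $x$. By (11a), this is equivalent to $g(y)u(y)=0$. By (10a), an exact $y$ satisfies $d(x,y)=f(x)g(y)$ for all $x$.

Suppose that $g(y)\ne0$ for some exact $y$. Then $f$ is a multiple of a column of $d$, so $u\equiv0$ by (9). Hence every $y$ is exact, and $A$ is a global maximum by (7).

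Otherwise, at every exact $y$ we have $g(y)=0$, so $d(\cdot,y)=0$ and $v(y)=0$. At every other $y$ we have $g(y)u(y)>0$ and $g(y)v(y)\ge0$ by (11a) and (11b), so $u(y)\neq0$ and $u(y)v(y)\ge0$. Now (11c) forces $v\equiv0$. By (11b), $d(x,y)=0$ wherever $r(x,y)>0$, which is (8). ∎

The exceptional class cannot be made smaller. Suppose that $p^*$ is not the product of its marginals. Every degenerate solution has

$$F(A)=\sum_{x,y}p^*(x,y)\log\bigl(p^*(x)p^*(y)\bigr),$$

which by (7) is strictly less than the maximum. Any correct statement of the form "a solution is either exceptional or a global maximum" must therefore count every degenerate solution as exceptional. If $p^*$ is the product of its marginals, no exceptions are needed: we may take $g\equiv0$, and (11a) makes every $y$ exact.

For binary features the theorem also gives the original wording of [1]. Let $|X|=|Y|=2$, and let $A$ be a solution that is not a global maximum. Then $A$ is degenerate, and neither $f$ nor $g$ vanishes identically. The $2\times2$ table $d$ has zero row and column sums and a zero entry, so $d\equiv0$. Then (10a) and (4) give $\sum_x f(x)\,p(x/k)/p(x)=0$. Summing (3) over $x$ shows that the two values of $f$ are opposite. Hence $p(x/k)/p(x)$ does not depend on $x$, and so equals 1. The same holds for $y$, which proves (6).

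To summarize, when the observed features are dependent, a solution of the likelihood equations is of exactly one of two kinds:

a) it satisfies (8), and its likelihood equals that of the product $p^*(x)p^*(y)$;

b) it reproduces $p^*(x,y)$ and is a global maximum of the likelihood.

Checking the single condition (8) therefore decides whether a given solution is globally optimal.

## References

1. M.I. Schlesinger. Maximum likelihood estimation of the certain model of conditional independence.
2. M.I. Schlesinger, V. Hlaváč. Ten Lectures on Statistical and Structural Pattern Recognition. Kluwer, Dordrecht, 2002.
3. K. Kubjas, E. Robeva, B. Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. Ann. Statist. 43 (2015), pp. 422–461.
4. J. Draisma, J. Rodriguez. Maximum likelihood duality for determinantal varieties. arXiv:1211.3196.
5. G. Zhang, P. Poupart, G. Trimponias. Comparing EM with GD in mixture models of two components. UAI 2019; arXiv:1907.03783.
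6. Y. Dagan, C. Daskalakis, A.V. Kandiros. EM's convergence in Gaussian latent tree models. arXiv:2211.11904.
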